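# A universal constraint tightening for robust predictive control barrier functions of linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a nominal predictive control barrier function (PCBF) can be made robust, with an explicit margin, without a tube or a disturbance model. The setting is a linear time-invariant system with $n$ states, compact convex constraints, and a horizon $N$ that is long enough for a nominal quadratic terminal function. At prediction step $i$, the state and input constraints are tightened by the fraction $\varepsilon H_i/H_N$ of their half-width, where $H_i$ is the $i$-th harmonic number. Consider any symmetric disturbance set that some causal controller can withstand, and scale it by a factor below $\varepsilon/(\sqrt{\pi/2}\,nH_N)$. We prove that a single multiobjective scheme renders the PCBF safe set robustly asymptotically stable for all these scaled sets at once, whatever its primary objective. The proof converts an arbitrary nonlinear robust controller into nominal trajectories that decay as $n/j$ after $j$ steps. For $n\ge9$, $N\ge16n^4$ and $\varepsilon\le1/2$, no plant-independent tightening sequence improves the guarantee by more than an absolute constant.

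## 1 Introduction

A predictive safety mechanism should keep a system inside its constraints, bring it back when it starts outside, and otherwise leave the input free for another task. The PCBF of Wabersich and Zeilinger [1] does this for an exact model, using soft constraints that become tighter along the horizon. Didier and Zeilinger [2] extend it to persistent disturbances by adding a tube. They also merge recovery and a primary objective into one optimisation problem.

The robust formulation in [2] therefore contains two tightenings. One is an arbitrary increasing sequence, which makes the slack variables decrease. The other is a robust positively invariant set, which requires a known disturbance set and an error feedback. Yet recovery matters most when the disturbances are poorly known. This raises the question of how much robustness the sequence alone can deliver, compared with the best controller that knows the disturbance set.

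*Contributions.* We answer this question for linear time-invariant systems with compact convex constraints.

- If any causal controller withstands a persistent disturbance $\pm d$, then some undisturbed trajectory from $d$ has size at most $\sqrt{\pi/2}\,n/(j+1)$ at every step $j$, measured relative to the constraints (Theorem 1). The constant $\sqrt{\pi/2}<1.26$ cannot be replaced by a number below $1$.
- Under a nominal terminal condition, harmonic tightening of total size $\varepsilon$ gives robust recursive feasibility and asymptotic stability for every tolerable symmetric disturbance set, scaled by any factor below $\varepsilon/(\sqrt{\pi/2}\,nH_N)$ (Theorem 2). For symmetric constraints and long horizons, the safe set contains any fraction below $1-\varepsilon$ of the maximal control invariant set (Proposition 1).
- In the worst case, a loss of order $n/\varepsilon$ is unavoidable for any disturbance-independent safe set of this size (Proposition 2). For $n\ge9$, $N\ge16n^4$ and $\varepsilon\le1/2$, a loss of order $n\log N/\varepsilon$ is unavoidable for any plant-independent sequence (Theorem 3).

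The comparison with arbitrary controllers is specific to linear systems. Remark 2 and Section 6.3 describe what survives for nonlinear models.

*Related work.* Adding a correction to the shifted plan and absorbing it in a growing tightening is the mechanism of [3,4], and of [5] for nonlinear systems. These methods, like tube methods [2,6] and the recent safety filter [7], derive their margins from a disturbance bound and a chosen feedback or contraction rate. Closest in aim is [8], where nested tightened constraints make a nominal predictive controller robust to sufficiently small disturbances. Further inherent robustness results are given in [9,10]. To our knowledge, none of these works compares the margin of a fixed tightening sequence with that of an arbitrary causal controller. Such a comparison must cover nonlinear controllers, which can outperform linear ones against bounded disturbances [11].

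The slack decrease used below is from [1], and the decrease constraint is from [2]. The proof of Theorem 1 draws on several classical ideas. Linearisation under Gaussian inputs goes back to [12], and the constant $\pi/2$ is that of the little Grothendieck inequality, see [13]. Static state feedback is known to suffice for $H_\infty$ performance [14], and we prove the version we need with a storage function [15]. Bounds that are linear in the order of a given linear system appear in [16,17]. The new point is a decay bound that holds for controllers of arbitrary structure and for arbitrary constraint shapes, with no further loss in the dimension.

*Notation.* The Euclidean norm is $\|\cdot\|$, and $\|y\|_Q^2=y^\top Qy$. We write $H_i=\sum_{j=1}^i1/j$, $H_0=0$ and $\gamma=\sqrt{\pi/2}$. For a set $\mathcal A$, let $\mathcal A^s=\{(a-b)/2\mid a,b\in\mathcal A\}$. Symmetric means $\mathcal A=-\mathcal A$. We use the following case of the minimax theorem [18]. If $\Psi(g,\beta)$ is continuous, convex in $g$ on a finite-dimensional convex set, and linear in $\beta$ on a simplex, then $\inf_g\max_\beta\Psi=\max_\beta\inf_g\Psi$.

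## 2 Preliminaries and Problem Statement

Consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k \tag{1}$$
with measured state $x_k\in\mathbb R^n$ and input $u_k\in\mathbb R^m$. The constraint $u_k\in\mathcal U$ is hard. The constraint $x_k\in\mathcal X$ may be violated initially and should then be recovered.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal U$ are compact and convex with non-empty interior.

Let $|x|$ and $|u|$ be the norms with unit balls $\mathcal X^s$ and $\mathcal U^s$. The norm $|(x,u)|=\max\{|x|,|u|\}$ has unit ball $\mathcal B=\mathcal X^s\times\mathcal U^s$. We write $\mathcal X=\{x\mid c_x(x)\le0\}$ with the signed distance
$$c_x(x)=\max_\eta\Big(\eta^\top x-\max_{y\in\mathcal X}\eta^\top y\Big),$$
where $\eta$ ranges over the unit sphere of the norm dual to $|\cdot|$. The function $c_u$ is defined in the same way. Both are convex and $1$-Lipschitz in $|\cdot|$. The inequality $c_x(x)\le-\Delta$ moves every supporting hyperplane of $\mathcal X$ inwards by the fraction $\Delta$ of the half-width in that direction. If $\mathcal X$ is symmetric, then $c_x(x)=|x|-1$.

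A *nominal trajectory from $d$* is a sequence $g_j=(e_j,\nu_j)$, $j\ge0$, with $e_0=d$ and $e_{j+1}=Ae_j+B\nu_j$.

**Definition 1.** A non-empty set $\mathcal W\subset\mathbb R^n$ is *tolerable* if there are an initial state and maps $u_k=\kappa_k(w_0,\dots,w_{k-1})$ such that $(x_k,u_k)\in\mathcal X\times\mathcal U$ for all $k\ge0$ and all disturbance sequences in $\mathcal W$. We set
$$\mathcal T=\operatorname{conv}\bigcup_{\mathcal W\text{ tolerable}}\mathcal W^s .$$

The maps $\kappa_k$ may be nonlinear, discontinuous and tailored to $\mathcal W$. Hence a set is tolerable whenever any tube, min-max or barrier function design can enforce the constraints for it. The set $\mathcal T$ contains every symmetric tolerable set. It also contains $\frac12\mathcal W$ for every tolerable $\mathcal W$ with $0\in\mathcal W$.

A set $\mathcal S$ is *robust control invariant* for $\mathcal W$ if each $x\in\mathcal S$ admits $u\in\mathcal U$ with $Ax+Bu+\mathcal W\subseteq\mathcal S$. For a given controller, $\mathcal S$ is *robustly asymptotically stable within $\mathcal D$* if two properties hold uniformly over $x_0\in\mathcal D$ and the disturbances. First, $\operatorname{dist}(x_k,\mathcal S)\to0$ as $k\to\infty$. Second, $\sup_k\operatorname{dist}(x_k,\mathcal S)\to0$ as $\operatorname{dist}(x_0,\mathcal S)\to0$.

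The goal is a large set $\mathcal S\subseteq\mathcal X$, defined by a nominal prediction, that is robust control invariant and robustly asymptotically stable for disturbances in $\rho\mathcal T$, with $\rho$ as large as possible.

## 3 Predictive Control Barrier Functions with Harmonic Tightening

Fix a total tightening $\varepsilon\in(0,1)$. We use the terminal function $\|z\|_P-1$, designed for the undisturbed system.

**Assumption 2.** There are $K$, $P\succ0$ and $\lambda\in[0,1)$ such that every $z$ with $\|z\|_P\le2$ satisfies
$$\|(A+BK)z\|_P\le\lambda\|z\|_P,\qquad c_x(z)\le-\varepsilon,\qquad c_u(Kz)\le-\varepsilon .$$
The horizon satisfies $N\ge2L/(1-\lambda)$, where $L=\max_{|e|\le1}\|e\|_P$.

Suppose that $(A,B)$ is stabilisable and $c_x(0),c_u(0)<-\varepsilon$. Then a suitably scaled quadratic Lyapunov function meets Assumption 2 for all large $N$.

Given $0=\Delta_0\le\dots\le\Delta_N=\varepsilon$, a *plan at $x$* is a triple $(\mathbf z,\mathbf v,\boldsymbol\xi)$ with $\boldsymbol\xi\ge0$ such that, for $i=0,\dots,N-1$,
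$$\begin{aligned}
&z_0=x,\qquad z_{i+1}=Az_i+Bv_i,\\
&c_u(v_i)\le-\Delta_i,\qquad c_x(z_i)\le\xi_i-\Delta_i,\qquad \|z_N\|_P-1\le\xi_N .
\end{aligned}\tag{2}$$
For $\alpha_f>0$, the slack cost and the PCBF are
$$\tilde h(\boldsymbol\xi)=\alpha_f\xi_N+\sum_{i=0}^{N-1}\xi_i,\qquad h(x)=\min\{\tilde h(\boldsymbol\xi)\mid(2)\text{ holds}\}.\tag{3}$$
The safe set is $\mathcal S=\{x\mid h(x)=0\}$ and the domain is $\mathcal D=\{x\mid h(x)\le\alpha_f\}$.

This is the construction of [1] with scalar slacks, except that the inputs are tightened too. Outside Section 6, we use the *harmonic sequence*
$$\Delta_i=\varepsilon\frac{H_i}{H_N},\qquad \delta_i=\frac{\varepsilon}{(i+1)H_N},\tag{4}$$
so that $\Delta_{i+1}-\Delta_i=\delta_i$. Problem (3) is convex and contains no information about the disturbance.

## 4 From Robust Controllers to Decaying Nominal Trajectories

The increments $\delta_i$ absorb a disturbance if its effect on the plan can be made to decay at least as fast as they do. The following theorem provides this decay.

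**Theorem 1.** *Let Assumption 1 hold. For every $d\in\mathcal T$, there is a nominal trajectory $g$ from $d$ with*
$$|g_j|\le\sqrt{\frac\pi2}\;\frac{n}{j+1}\qquad\text{for all }j\ge0.\tag{5}$$

*Proof.* We first differentiate the robust controller to obtain nominal trajectories. For each quadratic weight, we then construct a trajectory with bounded energy gain, reduce its order to $n$, and bound its decay. A minimax argument finally returns to the norm $|\cdot|$.

The set of $d$ for which the claim holds is convex. It therefore suffices to treat $d=(w^{+}-w^{-})/2\neq0$, where $w^+$ and $w^-$ belong to one tolerable set.

*1) Differentiating the controller.* For signs $s_1,s_2,\ldots\in\{\pm1\}$, apply the disturbances $w_{t-1}=w^{s_t}$ to the controller of Definition 1. The pair $y_k=(x_k,u_k)$ depends only on $s_1,\dots,s_k$. Its odd part
$$Y_k(s)=(X_k(s),U_k(s))=\tfrac12\big(y_k(s)-y_k(-s)\big)$$
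lies in $\mathcal B$ and satisfies
$$X_k=AX_{k-1}+BU_{k-1}+s_kd.\tag{6}$$
Extend $Y_k$ to $[-1,1]^k$ so that it is affine in each variable. Its values are convex combinations of the values at the vertices, so they remain in $\mathcal B$. Equation (6) also remains valid.

Let $\mathcal G$ be the set of nominal trajectories from $d$ with all $g_j\in\mathcal B$. It is convex, and compact in the product topology. Write $\partial_t=\partial/\partial s_t$. By (6), the sequence $(\partial_tY_{t+j}(s))_{j\ge0}$ is a nominal trajectory from $d$, for every $t\ge1$ and every $s$. Each of its terms is half the difference of two points of $\mathcal B$. The sequence therefore belongs to $\mathcal G$.

*2) A bound on the energy gain.* Fix $Q\succ0$ with $\|y\|_Q\le1$ on $\mathcal B$. We show that some $g\in\mathcal G$ satisfies
$$\Phi_I(g,a):=\sum_{i=0}^I\Big\|\sum_{l=0}^ia_lg_{i-l}\Big\|_Q^2\le\gamma^2\|a\|^2\tag{7}$$
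for all $I\ge0$ and all finitely supported real sequences $a=(a_l)_{l\ge0}$.

By compactness of $\mathcal G$, it suffices to treat one $I$ and finitely many unit sequences $a^r$. By the minimax theorem, it then suffices to prove
$$\min_{g\in\mathcal G}\sum_r\beta_r\Phi_I(g,a^r)\le\gamma^2\tag{8}$$
for each probability vector $\beta$.

Take independent standard normal variables $\chi^r_t$, $t\in\mathbb Z$. For $\tau>0$, put
$$\zeta_t=\sum_r\sqrt{\beta_r}\sum_{l\ge0}a^r_l\chi^r_{t-l},\qquad s_t=\phi(\zeta_t),\qquad\phi(\zeta)=\tanh(\tau\zeta).$$
Each $\zeta_t$ is standard normal, so $\mu=\mathbb E\phi'(\zeta_t)=\mathbb E[\zeta_t\phi(\zeta_t)]$ is positive and independent of $t$. Define
$$g^t_j=\mu^{-1}\,\mathbb E\big[\phi'(\zeta_t)\,\partial_tY_{t+j}(s)\big].$$
Since $\phi'\ge0$, the sequence $g^t$ is an average of elements of $\mathcal G$. Hence $g^t\in\mathcal G$.

For $k>I$ and $0\le i\le I$, Gaussian integration by parts gives
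$$\mathbb E\big[\chi^r_{k-i}Y_k(s)\big]=\mu\sqrt{\beta_r}\sum_{l=0}^ia^r_l\,g^{k-i+l}_{i-l}.$$
The variables $\chi^r_{k-i}$ are orthonormal and $\mathbb E\|Y_k\|_Q^2\le1$. Bessel's inequality thus yields
$$\sum_r\beta_r\sum_{i=0}^I\Big\|\sum_{l=0}^ia^r_l\,g^{k-i+l}_{i-l}\Big\|_Q^2\le\mu^{-2}.\tag{9}$$

Average (9) over $k=I+1,\dots,I+T$, and move the average inside the squared norms by convexity. For $j\le I$, the average of $g_j^{k-j}$ differs from $T^{-1}\sum_{t=1}^Tg^t_j$ by at most $2I/T$ in $|\cdot|$. Any limit point $g\in\mathcal G$ of $T^{-1}\sum_{t=1}^Tg^t$ therefore satisfies $\sum_r\beta_r\Phi_I(g,a^r)\le\mu^{-2}$. As $\tau\to\infty$, we have $\mu\to\mathbb E|\zeta_t|=1/\gamma$. This proves (8).

*3) Reduction to order $n$.* Let $g$ satisfy (7). For a finitely supported real sequence $\omega=(\omega_0,\omega_1,\dots)$, write $\omega^{(i)}=(\omega_i,\omega_{i+1},\dots)$ and define
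$$y(\omega)=(x(\omega),u(\omega))=\sum_j\omega_jg_j,\qquad V(\omega)=\gamma^2\|\omega\|^2-\sum_{i\ge1}\|y(\omega^{(i)})\|_Q^2 .$$
Applying (7) to $\omega$ in reversed order shows that $V(\omega)\ge\|y(\omega)\|_Q^2$. If $\omega'=(s,\omega_0,\omega_1,\dots)$ with $s\in\mathbb R$, then
$$x(\omega')=Ax(\omega)+Bu(\omega)+sd,\qquad V(\omega')=V(\omega)+\gamma^2s^2-\|y(\omega)\|_Q^2.\tag{10}$$

On the range of $y(\cdot)$, let $q(y)=\inf\{V(\omega)\mid y(\omega)=y\}$. Minimising a positive semidefinite quadratic form over the fibres of a linear map gives a quadratic form. The form $q$ is positive definite because $q(y)\ge\|y\|_Q^2$.

Let $\mathcal R\subseteq\mathbb R^n$ be the range of $x(\cdot)$, which contains $d$. On $\mathcal R$, the form $\bar q(x)=\min_uq(x,u)$ is positive definite, and the minimising pair $(x,u)=Cx$ is linear in $x$. Set $F=[A\;\;B]\,C$. Take the infimum in (10) over all $\omega$ with $y(\omega)=Cx$. This shows that $F\mathcal R\subseteq\mathcal R$ and
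$$\bar q(Fx+sd)\le\bar q(x)+\gamma^2s^2-\|Cx\|_Q^2\qquad(x\in\mathcal R,\ s\in\mathbb R).\tag{11}$$

Equip $\mathcal R$ with the inner product of $\bar q$, and denote adjoints by $*$. By (11), the map $(x,s)\mapsto Fx+sd/\gamma$ has norm at most one. Hence $\gamma^{-2}dd^*\preceq\mathrm{Id}-FF^*$. Multiplying by $F^j$ on the left and $(F^*)^j$ on the right, summing over $j$ and taking traces gives
$$\sum_{j\ge0}\bar q(F^jd)\le\gamma^2n.$$

The sequence $\bar g_j=CF^jd$ is a nominal trajectory from $d$. With $s=0$, inequality (11) gives $\sum_{i\ge j}\|\bar g_i\|_Q^2\le\bar q(F^jd)$. Summing over $j$, we obtain
$$\sum_{i\ge0}(i+1)\|\bar g_i\|_Q^2\le\gamma^2n.\tag{12}$$

*4) Pointwise decay.* Fix $\eta\in\mathbb R^{n+m}$ and $j\ge0$, and consider the matrix
$$\Gamma_{ab}=\eta^\top\bar g_{a+j-b}=(\eta^\top CF^a)(F^{j-b}d),\qquad0\le a,b\le j.$$
It has rank at most $n$ and trace $(j+1)\eta^\top\bar g_j$. Each index $i=a+j-b$ occurs at most $i+1$ times. The squared trace of a matrix is at most its rank times its squared Frobenius norm, so
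$$(j+1)^2(\eta^\top\bar g_j)^2\le n\sum_{i\ge0}(i+1)(\eta^\top\bar g_i)^2.\tag{13}$$

*5) Return to the constraint norm.* Choose a dense sequence $\eta_1,\eta_2,\dots$ in the polar set of $\mathcal B$ whose first $n+m$ elements form a basis. Fix $I\ge n+m$. For a nominal trajectory $g$ from $d$ and a probability vector $\beta=(\beta_{jr})$, let
$$\Psi(g,\beta)=\sum_{j=0}^I\sum_{r=1}^I\beta_{jr}(j+1)^2(\eta_r^\top g_j)^2.$$

If all $\beta_{jr}$ are positive, then $Q=\sum_{j,r}\beta_{jr}\eta_r\eta_r^\top$ is positive definite and $\|y\|_Q\le1$ on $\mathcal B$. Let $\bar g$ be the trajectory from Part 3 for this $Q$. By (13) and (12),
$$\Psi(\bar g,\beta)\le n\sum_{i\ge0}(i+1)\|\bar g_i\|_Q^2\le\gamma^2n^2.$$
For general $\beta$, mix in the uniform vector with weight $t\in(0,1)$. This gives $\inf_g\Psi(g,\beta)\le\gamma^2n^2/(1-t)$, and we let $t\to0$.

By the minimax theorem, there is now a nominal trajectory $g^I$ from $d$ with
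$$(j+1)^2(\eta_r^\top g^I_j)^2\le\gamma^2n^2+1/I\qquad\text{for all }j,r\le I.$$
For each $j$, the vectors $g^I_j$ are bounded as $I\to\infty$. A diagonal subsequence converges to a nominal trajectory $g$ from $d$. Since $|g_j|=\sup_r|\eta_r^\top g_j|$, this trajectory satisfies (5). $\square$

## 5 Multiobjective Predictive Control Barrier Function without a Tube

We combine (2)–(4) with the decrease constraint of [2]. Let $J$ be any primary objective with a time-varying parameter $p_k$. At time $k$, the controller considers
$$\min J(\mathbf z,\mathbf v,p_k)\quad\text{over plans at }x_k\text{ with }\tilde h(\boldsymbol\xi)\le b_k.\tag{14}$$

A fraction $\theta\in(0,1)$ of each increment $\delta_i$ is reserved for disturbances, and the rest drives the recovery. The warmstart slacks are accordingly
$$\tilde\xi_i=\begin{cases}\max\{0,\ \xi_{i+1}-(1-\theta)\delta_i\},&0\le i\le N-2,\\0,&i=N-1,\\\max\{0,\ \xi_N-(1-\lambda)/2\},&i=N.\end{cases}\tag{15}$$
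As in [2], a parameter $c_\alpha\in[0,1)$ relaxes the required decrease.

> **Algorithm 1 (Multiobjective PCBF with harmonic tightening).**
> Set $b_0=h(x_0)$. For $k=0,1,\dots$:
> 1. Measure $x_k$ and select any feasible point $(\mathbf z,\mathbf v,\boldsymbol\xi)$ of (14), for example a minimiser.
> 2. Apply $u_k=v_0$.
> 3. Compute $\tilde{\boldsymbol\xi}$ from (15) and set $b_{k+1}=(1-c_\alpha)\tilde h(\tilde{\boldsymbol\xi})+c_\alpha\tilde h(\boldsymbol\xi)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, use the sequence (4), and set*
$$\rho=\frac{\theta\,\varepsilon}{\sqrt{\pi/2}\;nH_N},\qquad\sigma=\min\Big\{(1-\theta)\delta_N,\ \frac{\alpha_f(1-\lambda)}2\Big\}.$$

*(i) The function $h$ is continuous, the sets $\mathcal S\subseteq\mathcal X$ and $\mathcal D$ are compact, and $\mathcal D$ is a neighbourhood of $\mathcal S\neq\emptyset$. Every $x\in\mathcal D$ admits $u\in\mathcal U$ with*
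$$h(Ax+Bu+w)\le\max\{0,h(x)-\sigma\}\qquad\text{for all }w\in\rho\mathcal T.$$
*In particular, $\mathcal S$ is robust control invariant for $\rho\mathcal T$.*

*(ii) For every $x_0\in\mathcal D$ and all disturbances $w_k\in\rho\mathcal T$, Algorithm 1 is recursively feasible, $u_k\in\mathcal U$, and*
$$h(x_k)\le b_k,\qquad b_{k+1}\le\max\{c_\alpha b_k,\ b_k-(1-c_\alpha)\sigma\}.\tag{16}$$
*The set $\mathcal S$ is robustly asymptotically stable within $\mathcal D$. If $x_0\in\mathcal S$, then $x_k\in\mathcal S$ for all $k$.*

*Proof.* We establish the regularity of $h$, build a successor plan from Theorem 1, and then deduce the closed-loop properties.

*1) Continuity of $h$.* After eliminating the states and slacks, $h$ is the minimum of a continuous function of $(x,\mathbf v)$ over a fixed compact set of input sequences. This set contains $\mathbf v=0$ by Assumption 2. Thus $h$ is finite and continuous. Moreover, $h(0)=0$ and $h\ge c_x$, and $c_x(x)\to\infty$ as $|x|\to\infty$. The claims about $\mathcal S$ and $\mathcal D$ follow.

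*2) A successor plan.* Take any plan at $x$ with $\tilde h(\boldsymbol\xi)\le\alpha_f$, and any $w\in\rho\mathcal T$. Then $\xi_N\le1$, so $\|z_N\|_P\le2$. Extend the plan by $v_N=Kz_N$ and $z_{N+1}=(A+BK)z_N$. Assumption 2 gives $c_x(z_N),c_u(v_N)\le-\Delta_N$.

By Theorem 1 and the choice of $\rho$, there is a nominal trajectory $(e_i,\nu_i)$ from $w$ with
$$|(e_i,\nu_i)|\le\theta\delta_i,\qquad i=0,\dots,N.\tag{17}$$
Define $z^+_i=z_{i+1}+e_i$ and $v^+_i=v_{i+1}+\nu_i$. These obey the nominal dynamics, and $z^+_0=Ax+Bv_0+w$. Since $c_u$ and $c_x$ are $1$-Lipschitz,
$$\begin{aligned}
c_u(v_i^+)&\le-\Delta_{i+1}+\theta\delta_i\le-\Delta_i,&&i\le N-1,\\
c_x(z_i^+)&\le\xi_{i+1}-\Delta_{i+1}+\theta\delta_i\le\tilde\xi_i-\Delta_i,&&i\le N-2,\\
c_x(z^+_{N-1})&\le-\Delta_N+\theta\delta_{N-1}\le-\Delta_{N-1}.
\end{aligned}$$
The horizon condition gives $L\delta_N\le L/N\le(1-\lambda)/2$. Therefore
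$$\|z_N^+\|_P-1\le\lambda(1+\xi_N)+L\delta_N-1\le\xi_N-\tfrac{1-\lambda}2\le\tilde\xi_N.$$
Hence $(\mathbf z^+,\mathbf v^+,\tilde{\boldsymbol\xi})$ is a plan at the successor state.

By (15), each positive term of $\tilde h(\tilde{\boldsymbol\xi})$ comes from a distinct term of $\tilde h(\boldsymbol\xi)$ and is smaller than it by at least $\sigma$. Consequently,
$$\tilde h(\tilde{\boldsymbol\xi})\le\max\{0,\tilde h(\boldsymbol\xi)-\sigma\}.\tag{18}$$
Applying this to a minimiser of (3) completes the proof of (i).

*3) Recursive feasibility.* Problem (14) is feasible at $k=0$, and $b_0\le\alpha_f$. Suppose that it is feasible at time $k$ with $b_k\le\alpha_f$, so that $h(x_k)\le b_k$. By (18), $\tilde h(\tilde{\boldsymbol\xi})\le b_{k+1}$. The successor plan from Part 2 is therefore feasible at time $k+1$. Inserting (18) and $\tilde h(\boldsymbol\xi)\le b_k$ into the update gives the second inequality in (16), and in particular $b_{k+1}\le\alpha_f$. Finally, $c_u(v_0)\le0$ means $u_k\in\mathcal U$.

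*4) Asymptotic stability of $\mathcal S$.* By (16), $h(x_k)\le h(x_0)$, and $h(x_k)\to0$ uniformly over $\mathcal D$ and the disturbances. By Part 1, for every $r>0$, the function $h$ has a positive lower bound on $\{x\mid\operatorname{dist}(x,\mathcal S)\ge r\}$. This gives uniform convergence to $\mathcal S$. It also gives stability, because $h(x_0)\to0$ as $\operatorname{dist}(x_0,\mathcal S)\to0$. If $h(x_0)=0$, then $h(x_k)=0$ for all $k$. $\square$

**Remark 1.** Neither $\mathcal T$ nor the correction (17) enters the algorithm. Since $\mathcal T$ contains all symmetric tolerable sets, the disturbance may also switch between their scaled copies arbitrarily. For the dimensions $n=6$ and $N=200$ of the rendezvous example in [2], the denominator of $\rho$ is below $45$. A tube designed for one known disturbance set can be less conservative.

The guarantee does not come from making the safe set small. Let $\mathcal C$ be the set of states that start a nominal trajectory in $\mathcal X\times\mathcal U$. It contains the safe set of every nominal design, and of every robust design whose disturbance set contains the origin.

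**Proposition 1.** *Let Assumptions 1 and 2 hold with symmetric $\mathcal X$ and $\mathcal U$, keep $K,P,\lambda$ fixed, and let $0<s<1-\varepsilon$. For all sufficiently large $N$, the first pair $(x,u)$ of every nominal trajectory in $s(\mathcal X\times\mathcal U)$ begins a plan with zero slack. In particular, $s\mathcal C\subseteq\mathcal S\subseteq\mathcal C$.*

*Proof.* Let $(\hat x_i,\hat u_i)$ be such a trajectory, and let $\tau\in(0,1)$. Define $e_0=0$ and
$$e_{i+1}=(A+BK)e_i+\tau(1-\tau)^i\hat x_{i+1}.$$
Then $(z_i,v_i)=(1-\tau)^i(\hat x_i,\hat u_i)+(e_i,Ke_i)$ obeys the nominal dynamics and starts at $(x,u)$. Moreover,
$$\|e_i\|_P\le\tau L\sum_{l<i}\lambda^{i-1-l}(1-\tau)^l\le\frac{\tau L}{1-\lambda}.$$
Choose $\tau$ so small that this bound implies $|(e_i,Ke_i)|\le1-\varepsilon-s$. Then $|(z_i,v_i)|\le1-\varepsilon$ for all $i$. The first inequality also shows that $z_i\to0$ uniformly over the original trajectories. Thus $\|z_N\|_P\le1$ for all large $N$. The inclusion $\mathcal S\subseteq\mathcal C$ follows from Theorem 2(i) with $w=0$. $\square$

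With the safety filter objective $J=\|v_0-p_k\|$, a minimiser of (14) therefore leaves every such proposed input unchanged.

**Remark 2.** The proof of Theorem 2 uses linearity only to obtain a corrected plan satisfying (17). Consider a continuous model $x^+=f(x,u)+w$ that meets Assumption 2 with $f(z,Kz)$ in place of $(A+BK)z$. Suppose there are a function $V$, a feedback $\kappa=\kappa(x,z,v)$, a rate $\mu\in[0,1)$ and a bound $\bar w$ such that
$$|(x-z,\kappa)|\le V(x,z),\quad V\big(f(x,v+\kappa),f(z,v)\big)\le\mu V(x,z),\quad V(z+w,z)\le\bar w$$
for all $x,z,v$ and all occurring $w$. Tracking the shifted plan with $\kappa$, as in [5], gives deviations of at most $\mu^i\bar w$. Since $(i+1)(1-\mu)\mu^i\le1$, the conclusions of Theorem 2 hold for these disturbances whenever $\bar w/(1-\mu)\le\theta\varepsilon/H_N$. The left side is the radius of the usual tube built from $V$. The harmonic sequence thus needs only $H_N/\theta$ times this radius, and neither $V$ nor $\kappa$ has to be known.

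## 6 Examples and Lower Bounds

In this section, $0=\Delta_0\le\dots\le\Delta_N=\varepsilon$ is an arbitrary sequence.

### 6.1 Shift Register

Let $n\ge2$, and let the nominal dynamics map $(x_1,\dots,x_n)$ to $(u,x_1,\dots,x_{n-1})$. Take $\mathcal X=[-1,1]^n$ and $\mathcal U=[-1,1]$, so that $\mathcal C=\mathcal X$. Let $\mathbf e_i$ be the $i$-th unit vector. Each segment $\mathcal W_i=[-\mathbf e_i,\mathbf e_i]$ is tolerable, using $u=0$ from the origin.

Every nominal trajectory from $\mathbf e_1$ has $|g_{n-1}|\ge1$. The constant $\sqrt{\pi/2}$ in (5) therefore cannot be replaced by a number below $1$. The same system limits every safe set that is chosen without knowing the disturbance set.

**Proposition 2.** *For this system, let $(1-\varepsilon)\mathcal C\subseteq\mathcal S'\subseteq\mathcal X$. If $\mathcal S'$ is robust control invariant for each of the sets $\rho\mathcal W_i$ separately, then $\rho\le\varepsilon/(n-1)$.*

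*Proof.* Start at $(1-\varepsilon)\mathbf e_1$. At step $k=0,\dots,n-2$, apply an input that preserves $\mathcal S'$ for $\rho\mathcal W_{k+2}$, and let $w_k=\rho\mathbf e_{k+2}$. The state remains in $\mathcal S'$. After $n-1$ steps, its last coordinate equals $1-\varepsilon+(n-1)\rho$, which must be at most $1$. $\square$

Both design choices in Section 3 matter. For the shift register, the state $(1-\Delta_1)\mathbf e_{n-1}$ lies in $\mathcal S$, and the disturbance $\rho\mathbf e_n$ forces $\rho\le\Delta_1$. Equal increments thus give at most $\rho=\varepsilon/N$.

To see the role of the input tightening, take $x^+=2x+u+w$ with $\mathcal X=[-2,2]$, $\mathcal U=[-1,1]$ and $\varepsilon\le\frac12$. The set $[-\frac12,\frac12]$ is tolerable with $u=-2x$. With untightened inputs and a terminal set $[-a,a]$, $a<1$, the safe set has endpoints $\pm(1-(1-a)2^{-N})$. It is robust control invariant only for disturbance bounds up to $(1-a)2^{-N}$.

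### 6.2 Delayed Pulses

The next result shows that the factor $n$ and the logarithm are needed together. A system of order $n$ can return a disturbance as a pulse with delay $T$ and width of order $T/n$. A plant-independent sequence must reserve tightening for every such window.

**Theorem 3.** *Let $n\ge9$, $N>8n^3$ and $\varepsilon\le1/2$. For every tightening sequence, there are a system (1) with $n$ states and symmetric constraints, and a symmetric tolerable set $\mathcal W$, with the following properties. Assumption 1 holds and Assumption 2 can be met. For every terminal function that meets Assumption 2, robust control invariance of $\mathcal S$ for $\rho\mathcal W$ implies*
$$\rho\le\frac{180\,\varepsilon}{(n-2)\ln\big(N/(8n^3)\big)}.\tag{19}$$

For $N\ge16n^4$, the logarithm in (19) is at least $\frac14\ln N$. The bound then matches Theorem 2, for example with $\theta=1/2$, up to an absolute constant.

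*Proof.* We construct one system for each pulse width, show that each requires tightening in a short window, and select a window that receives little.

*1) The systems.* Let $M=\lfloor(n+1)/2\rfloor\ge5$, and note that $32M^3\le8n^3<N$. Take an integer $\ell$ with $M\le\ell\le N/(32M^2)$. Put $T=M\ell$ and $r=2^{-1/T}$, so that $1-r\ge1/(2T)$. The normalised Fejér kernel
$$\varphi_i=\sum_{|l|<M}\frac{M-|l|}{M^2}\cos\frac{\pi li}T=\left(\frac{\sin(\pi i/(2\ell))}{M\sin(\pi i/(2T))}\right)^2$$
takes values in $[0,1]$ and satisfies $\varphi_0=1$. It has period $2T$ and sums to $2\ell$ over a period. The inequalities $2t/\pi\le\sin t\le t$ on $[0,\pi/2]$ give
$$\varphi_i\ge4/\pi^2\quad(|i|\le\ell),\qquad\varphi_i\le\ell^2/i^2\quad(0<|i|\le T).\tag{20}$$

Let $O$ be the $n\times n$ orthogonal matrix formed by planar rotations through $\pi l/T$, $l=1,\dots,M-1$, and an identity block. The Fourier coefficients of $\varphi$ are non-negative and sum to one. Hence there is a unit vector $\eta$ with $\eta^\top O^i\eta=\varphi_i$ for all integers $i$. Define
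$$A=rO,\quad B=0,\quad\mathcal U=[-1,1],\quad\mathcal X=\{x\mid|\eta^\top x|\le1,\ \|x\|\le2M\},$$
and let $\mathcal W=[-d,d]$ with $d=O^{-T}\eta/(3\ell)$.

The numbers $\eta^\top A^id=r^i\varphi_{i-T}/(3\ell)$ are non-negative, and their sum over $i\ge0$ is at most $\frac23\sum_{k\ge0}4^{-k}<1$. Also, $\sum_i\|A^id\|\le2M/3$. Thus $\mathcal W$ is tolerable from the origin.

Assumption 2 holds with $K=0$, $\|z\|_P=4\|z\|$ and $\lambda=r$, since then $2L/(1-\lambda)\le32M^2\ell\le N$. For any terminal function meeting Assumption 2 and any $x\in\mathcal X$, we have $\|A^Nx\|_P\le\lambda^NL\le Le^{-2L}<1$. In every case, therefore,
$$\mathcal S=\{x\mid|A^ix|\le1-\Delta_i,\ 0\le i<N\}.$$

*2) The required tightening.* Let $T'=T+2\ell$ and $x_0=aO^{-T'}\eta$, where $a>0$ is maximal subject to
$$y_i:=\eta^\top A^ix_0=ar^i\varphi_{i-T'}\le1-\Delta_i\qquad(0\le i<N).$$
From $y_{T'}\le1$ and $T'\le2T$ we get $a\le4\le M$, so $x_0\in\mathcal S$.

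Equality holds at some index $i^*=T'+l$, and there $r^l\varphi_l=y_{i^*}/y_{T'}\ge1/2$. This excludes $l>T$. It also excludes $-T'\le l<-T$, where $r^l\le4$ and, by periodicity and (20), $\varphi_l\le(M-2)^{-2}\le1/9$. Hence $|l|\le T$, so $r^l\le2$ and $\varphi_l\ge1/4$. By (20), $|l|\le2\ell$, that is, $T\le i^*\le T+4\ell$.

Now apply the constant disturbance $\rho d$ for $i^*-(T-\ell)$ steps. The resulting state must lie in $\mathcal S$. Its constraint at prediction step $T-\ell$ implies
$$1-\Delta_{i^*}+\rho\sum_{i=T-\ell}^{i^*-1}\eta^\top A^id\le1-\Delta_{T-\ell}.$$
By (20), the terms with $T-\ell\le i<T$ alone contribute at least $2/(3\pi^2)>1/15$ to the sum. Therefore
$$\rho\le15D_\ell,\qquad D_\ell:=\Delta_{(M+4)\ell}-\Delta_{(M-1)\ell}.\tag{21}$$

*3) Choice of the window.* The increment $\Delta_{j+1}-\Delta_j$ contributes to $D_\ell$ exactly when $(M-1)\ell\le j<(M+4)\ell$. If $\ell_0\ge M$ is the smallest admissible such $\ell$, then there are at most $1+5\ell_0/(M-1)$ of them. Their reciprocals sum to at most $6/(M-1)$. Summing over all admissible $\ell$, we find
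$$\sum_\ell\frac{D_\ell}\ell\le\frac{6\varepsilon}{M-1},\qquad\sum_\ell\frac1\ell\ge\ln\frac N{32M^3}\ge\ln\frac N{8n^3}.$$
Some $\ell$ thus has $D_\ell\le6\varepsilon/\big((M-1)\ln(N/(8n^3))\big)$. Together with (21) and $M-1\ge(n-2)/2$, this gives (19). $\square$

### 6.3 A Nonlinear Timer

For general nonlinear models, a plant-independent sequence cannot replace the tube of [2] at a logarithmic cost. Let $\varepsilon\le1/2$, $2\le j\le N/128$, $r=2^{-1/j}$ and $\tau_i=r^i/2$. For $i\in\{1,j\}$, choose a continuous $\psi_i:\mathbb R\to[0,1]$ that equals one at $\tau_i$ and vanishes at every other $\tau_l$ and on $(-\infty,1/8]$. On $\mathcal X=[-1,1]^4$, consider
$$a^+=w,\quad b^+=(1-\psi_1(\tau))\,rb+\psi_1(\tau)\,a,\quad y^+=\psi_j(\tau)(b+1-\Delta_{j+1}),\quad\tau^+=r\tau .$$

The nonlinear form of Assumption 2 holds with $\|z\|_P=16\|z\|$ and $\lambda=r$. For $w\in[-\bar w,\bar w]$, the error set $[-\bar w,\bar w]^3\times\{0\}$ is robust positively invariant around every nominal trajectory, without feedback. A tube of radius $\bar w$ thus suffices for every $j$.

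Without the tube, the state $(0,0,0,\tau_0)$ lies in $\mathcal S$. After the disturbance $w_0=\bar w$, the value of $y$ predicted $j$ steps ahead is $1-\Delta_{j+1}+r^{j-2}\bar w$. Invariance of $\mathcal S$ therefore requires $\bar w\le2(\Delta_{j+1}-\Delta_j)$. Choosing the $j$ with the smallest increment gives $\bar w=O(\varepsilon/N)$.

## 7 Conclusion

For linear time-invariant systems with compact convex constraints and a nominal terminal condition, harmonic tightening makes a nominal PCBF robust to every tolerable symmetric disturbance set, scaled by a factor of order $\varepsilon/(n\log N)$. The guarantee holds for all these sets at once and for any primary objective. In the parameter range stated after Theorem 3, this order is optimal among plant-independent sequences.

Two questions remain open. The best constant in Theorem 1 lies between $1$ and $\sqrt{\pi/2}$. It is also unknown whether a sequence adapted to the plant, but not to the disturbance, can remove the logarithm and meet the bound of Proposition 2.

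## References

[1] K. P. Wabersich and M. N. Zeilinger. Predictive control barrier functions: Enhanced safety mechanisms for learning-based control. *IEEE Trans. Automat. Control*, 68, 2023.

[2] A. Didier and M. N. Zeilinger. A multiobjective approach to robust predictive control barrier functions for discrete-time systems. arXiv:2503.19485, 2025.

[3] L. Chisci, J. A. Rossiter and G. Zappa. Systems with persistent disturbances: Predictive control with restricted constraints. *Automatica*, 37, 2001.

[4] A. Richards and J. P. How. Robust stable model predictive control with constraint tightening. *American Control Conference*, 2006.

[5] J. Köhler, M. A. Müller and F. Allgöwer. A novel constraint tightening approach for nonlinear robust model predictive control. *American Control Conference*, 2018.

[6] D. Q. Mayne, M. M. Seron and S. V. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica*, 41, 2005.

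[7] Contraction-tightened tube-free robust predictive safety filter. arXiv:2612.08450, 2026.

[8] G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel. Nominally robust model predictive control with state constraints. *IEEE Trans. Automat. Control*, 52, 2007.

[9] D. A. Allan, C. N. Bates, M. J. Risbeck and J. B. Rawlings. On the inherent robustness of optimal and suboptimal nonlinear MPC. *Systems & Control Letters*, 106, 2017.

[10] J. Köhler and M. N. Zeilinger. A model predictive control framework with robust stability guarantees under unbounded disturbances. arXiv:2207.10216.

[11] A. A. Stoorvogel. Nonlinear $L_1$ optimal controllers for linear systems. *IEEE Trans. Automat. Control*, 40, 1995.

[12] J. J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT Research Laboratory of Electronics, Technical Report 216, 1952.

[13] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 1998.

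[14] P. P. Khargonekar, I. R. Petersen and M. A. Rotea. $H_\infty$-optimal control with state-feedback. *IEEE Trans. Automat. Control*, 33, 1988.

[15] J. C. Willems. Dissipative dynamical systems, Parts I and II. *Arch. Rational Mech. Anal.*, 45, 1972.

[16] S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*, 9, 1987.

[17] M. N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT*, 31, 1991.

[18] M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.
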